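# A Shortest Lattice Vector Determines the Online Delay Needed for Digit Stability in Memoryless Linear Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, McInerney, Davis, and Constantinides proposed inferring that the leading digits of a redundantly represented iteration $x^{(k+1)}=Gx^{(k)}+b$ will never change again. We determine how much online delay such a guarantee requires. We consider exact, maximally redundant radix-$r$ datapaths that retain only the latest approximant between iterations, and ask for a guarantee covering every starting vector and right-hand side that avoid overflow. Suppose that $\rho(G)<1$ and $\|G\|_\infty\le2$, and let $\lambda$ be the infinity-norm of a shortest nonzero vector of the lattice $(I-G)\mathbb Z^N$. With delay below $\log_r(1/\lambda)-1$, no digit selection rule bounds the time at which even the first digit settles. Some datapath with delay below $\log_r(1/\lambda)+19$ stabilizes digits at the optimal asymptotic rate, although our bound on its lag is exponential in $N$. The threshold is therefore not determined by conditioning. It is unbounded on the two-dimensional benchmark of Li et al., bounded for Jacobi iteration on one-dimensional Poisson problems of every size, and NP-hard to compute within any additive constant.

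## 1 Introduction & Motivation

Iterative solvers that compute from the most-significant digit (MSD) first can save work by skipping digits that have stopped changing. To do so safely, they must know when this has happened.

Convergence in value does not tell them. Consider the radix-2 iteration
$$x^{(k+1)}=\tfrac12x^{(k)}+b,\qquad x^{(0)}=0,$$
with leading digit 1 selected once the value exceeds $1/4$. If the solution is $1/4+2^{-j}$ with $j\ge3$, that digit changes at iteration $j-1$. All of these instances converge equally quickly, yet the change can come arbitrarily late. Redundant number representation permits many other selection rules, so we ask whether any of them avoids the problem.

Li et al. [1] state that, when $\|G\|_\infty<1$, agreement of two successive approximants in $D$ MSDs implies the stability of
$$D+j\log_r(1/\|G\|_\infty)-O_G(1)$$
MSDs $j$ iterations later. Their statement places no condition on digit selection. McInerney [3] later showed that a representation with stable digits *exists* for contractive iterations. He observed that other representations need not be stable, and left the generation of stable ones to future work.

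In this article, we show that the existence of a suitable selection rule is governed by the datapath's online delay and by
$$\lambda=\lambda(G):=\min_{v\in\mathbb Z^N\setminus\{0\}}\|(I-G)v\|_\infty .$$
Our datapaths are exact and *memoryless*: at every iteration they apply the same map to the digits of the previous approximant and of $b$. They may be tailored to $G$ and may use unlimited computation within an iteration. Let $\delta^*(G)$ be the least delay at which such a datapath can make each digit settle within a bounded number of iterations, uniformly over starting vectors and right-hand sides that avoid overflow. For every radix and dimension, and every $G$ with $\rho(G)<1$ and $\|G\|_\infty\le2$, we prove
$$\log_r\frac1{2\lambda}\;\le\;\delta^*(G)\;<\;\log_r\frac1\lambda+19. \tag{1}$$

Our contributions, all within this model, are as follows.

- The lower bound in (1). It applies to the first digit alone, and also excludes every sound runtime stability test that always reaches a verdict.
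- A datapath attaining the upper bound. It supports inference of the form proposed in [1], with a larger offset but with $\|G\|_\infty$ replaced by any number in $(\rho(G),1)$.
- Examples separating $\delta^*$ from conditioning, including matrices with equal norms, spectra, and $\|(I-G)^{-1}\|_\infty$ whose thresholds differ asymptotically by a factor of $N$.
- NP-hardness of computing $\delta^*$ within any additive constant.

## 2 Background

### 2.1 Online Arithmetic

Signed-digit representations [5] allow operators to consume and produce digits from the MSD first, with outputs trailing inputs by an *online delay* $\delta$ [6]. Classical bounds on this delay concern a single evaluation and depend on the sensitivity of the function evaluated [7]. One evaluation of $Gx+b$ needs only constant delay when $\|G\|_\infty\le2$. Our lower bound arises from repeating it.

### 2.2 Digit Stability

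ARCHITECT [2] uses the fact that, if two successive approximants share $D$ MSDs, the next shares $D-\delta$ with them. That guarantee weakens with each iteration. The E-method [4] emits one permanent digit per step, but maintains a separate residual and requires $\|G\|_\infty$ to be small. The limit of a signed-digit sequence can also be computed given the sequence and a modulus of convergence [8]. That produces a new digit stream and does not stabilize the given ones.

The proof of [1, Lemma 3] changes one digit while holding the others fixed. Less-significant digits can, however, compensate for the change: $0.0111$ and $0.100\bar1$ both represent $7/16$ in radix 2. Some hypothesis on selection is thus needed, and we do not use that lemma or the theorem derived from it. We know of no earlier bound on the delay needed for stability.

### 2.3 Related Techniques

Our lower bound resembles the continuity argument against bounded-time arbiters [9]. Redundancy normally defeats that argument, since the representation of an input can jump while its value moves continuously. We hide the jumps behind forced strings of zeros, which act like the blocking words of cellular automata [10]. Our construction borrows token passing from self-stabilizing systems [11] and scale-by-scale clustering from fault-tolerant automata [12].

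## 3 Preliminaries & Notation

All norms, distances, and diameters use the infinity-norm. Throughout, $G\in\mathbb R^{N\times N}$ satisfies $\rho(G)<1$ and $\|G\|\le2$, which includes every iteration matrix allowed in [1]. We absorb the splitting matrix into the system and write
$$A=I-G,\qquad x^*=A^{-1}b,\qquad \kappa=\|A^{-1}\|.$$
Note that $1/\kappa\le\lambda\le\|A\|\le3$.

Digits belong to $S=\{-(r-1),\dots,r-1\}$, where $r\ge2$. A *string* $\mathsf X$ is an infinite sequence of vectors $\mathsf X_n\in S^N$. We call $\mathsf X_n$ its digit at *level* $n$ and $\mathsf X_1$ its leading digit. Its prefix values and its value are
$$[\mathsf X]_n=\sum_{i=1}^n\mathsf X_ir^{-i},\qquad [\mathsf X]=\lim_{n\to\infty}[\mathsf X]_n.$$
The values of the strings sharing $n$ MSDs with $\mathsf X$ fill the closed cube of radius $r^{-n}$ about $[\mathsf X]_n$. Strings form a compact space in the product topology. We write $\langle z\rangle_n$ for the elementwise rounding of $z$ to the nearest point of $r^{-n}\mathbb Z^N$, with a fixed rule for ties.

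**Definition 1 (Datapath).** A datapath for $G$ with delay $\delta\in\{0,1,\dots\}$ is a map $F$ from pairs of strings to strings such that:

1. $[F(\mathsf X,\mathsf B)]=G[\mathsf X]+[\mathsf B]$ whenever the right-hand side has norm at most $3/4$;
2. for every $n$, the $n$ MSDs of $F(\mathsf X,\mathsf B)$ depend only on the $n+\delta$ MSDs of $\mathsf X$ and $\mathsf B$.

A *run* is a sequence $\mathsf X^{(k+1)}=F(\mathsf X^{(k)},\mathsf B)$. It is *admissible* if the exact iterates with $x^{(0)}=[\mathsf X^{(0)}]$ and $b=[\mathsf B]$ all have norm at most $3/4$. This is our no-overflow condition, and it ensures that $[\mathsf X^{(k)}]=x^{(k)}$.

**Definition 2 (Stabilization).** As in [1], the $n$ MSDs of $\mathsf X^{(k)}$ are *stable* if every later approximant shares them. A datapath is *stabilizing* if, for every $n$, there is a $K$ such that the $n$ MSDs of $\mathsf X^{(K)}$ are stable in all admissible runs. The least delay of a stabilizing datapath is $\delta^*(G)$.

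## 4 Delay Lower Bound

Let $F$ be a datapath whose delay satisfies
$$r^\delta\lambda<\tfrac12. \tag{2}$$
Choose a nonzero $v\in\mathbb Z^N$ for which $w=Av$ has norm $\lambda$. The right-hand side $tw$ has solution $tv$, and we will slide $t$ away from zero. The argument has three steps.

1. **Lemma 1:** we represent $tw$ so that its $n+\delta$ MSDs depend only on $n$ MSDs of $t$.
2. **Lemma 2:** when $t$ has a terminating expansion, the output of $F$ must terminate too.
3. **Theorem 1:** jumps in the representation of $tw$ are therefore invisible at the output, so a leading digit that settled in bounded time could not vary with $t$.

Let $\mathsf T$ be an ordinary scalar expansion, with digits in $\{0,\dots,r-1\}$. Write $t$ for its value and $t_n$ for the value of its $n$ MSDs.

**Lemma 1 (Right-hand side encoding).** *There are strings $\mathsf B(\mathsf T)$ of value $tw$ such that, for every $n\ge0$, the $n+\delta$ MSDs of $\mathsf B(\mathsf T)$ depend only on the $n$ MSDs of $\mathsf T$, and*
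$$\|tw-[\mathsf B(\mathsf T)]_{n+\delta}\|<r^{-n-\delta}.$$

*Proof.* Make the first $\delta$ digits zero and prescribe $[\mathsf B(\mathsf T)]_{n+\delta}=\langle t_nw\rangle_{n+\delta}$. The resulting digit at level $n+1+\delta$ is an integer vector of norm at most
$$\tfrac12+\tfrac r2+(r-1)r^\delta\lambda<r,$$
so it lies in $S^N$. Since $|t-t_n|\le r^{-n}$, we also have
$$r^{n+\delta}\|tw-\langle t_nw\rangle_{n+\delta}\|\le r^\delta\lambda+\tfrac12<1.\qquad∎$$

The strict inequality means that unread digits could move $b$ in any direction. The datapath must leave room for this.

**Lemma 2 (Forced termination).** *Let $[\mathsf X]=tv$ with $\|tv\|<3/4$, and put $\mathsf Y=F(\mathsf X,\mathsf B(\mathsf T))$. Then $\|tv-[\mathsf Y]_n\|<r^{-n}$ for every $n\ge1$. In particular, $[\mathsf Y]_n=tv$ whenever $t\in r^{-n}\mathbb Z$.*

*Proof.* By Lemma 1, the values of the strings $\mathsf B'$ sharing $n+\delta$ MSDs with $\mathsf B(\mathsf T)$ cover a neighborhood of $tw$. The values of the outputs $F(\mathsf X,\mathsf B')$ therefore cover a neighborhood of $Gtv+tw=tv$. All these outputs share $n$ MSDs with $\mathsf Y$. Hence $tv$ is interior to the cube of radius $r^{-n}$ about $[\mathsf Y]_n$. The only point of $r^{-n}\mathbb Z^N$ interior to that cube is its center. ∎

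We can now follow the leading digit as $t$ varies.

**Theorem 1 (Necessary delay).** *If (2) holds, then for every $K$ there is an admissible run in which the leading digit of $\mathsf X^{(K)}$ is not stable.*

*Proof.* Suppose that some $K$ has no such run. Let $\varphi(\mathsf X,\mathsf B)$ be the leading digit after $K$ iterations from $\mathsf X$. It depends only on the $1+K\delta$ MSDs of its arguments. Along every admissible run,
$$\varphi(F(\mathsf X,\mathsf B),\mathsf B)=\varphi(\mathsf X,\mathsf B). \tag{3}$$

Put $\bar t=2/(3\|v\|)$. For each $\mathsf T$ of value $t\in[0,\bar t]$, define the nonempty set
$$E(\mathsf T)=\{\varphi(\mathsf X,\mathsf B(\mathsf T)):[\mathsf X]=tv\}.$$
The runs in this definition have constant value $tv$, so they are admissible. Let $\Gamma=\sup_k\|G^k\|<\infty$, and choose an integer $M\ge1+K\delta$ with $\Gamma\|v\|r^{-M}<1/12$. We compare expansions $\mathsf T,\mathsf T'$ of values $t,t'\in[0,\bar t]$ in two cases.

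*Expansions sharing $M$ MSDs.* Let $[\mathsf X]=tv$. By Lemma 1, $\varphi(\mathsf X,\mathsf B(\mathsf T'))=\varphi(\mathsf X,\mathsf B(\mathsf T))$. The run from $\mathsf X$ with right-hand side $\mathsf B(\mathsf T')$ has values
$$x^{(k)}=t'v+(t-t')G^kv.$$
Their norms are below $2/3+1/12$, so the run is admissible. By compactness, its strings have a limit point $\mathsf X'$, whose value is $t'v$. Equation (3) and the continuity of $\varphi$ give
$$\varphi(\mathsf X',\mathsf B(\mathsf T'))=\varphi(\mathsf X,\mathsf B(\mathsf T)).$$
Thus $E(\mathsf T)\subseteq E(\mathsf T')$, and equality follows by symmetry.

*Distinct expansions of the same value.* If they first differ at level $n$, then $t\in r^{-n}\mathbb Z$. Let $[\mathsf X]=tv$. The strings $\mathsf B(\mathsf T)$ and $\mathsf B(\mathsf T')$ share $n-1+\delta$ MSDs, so $F(\mathsf X,\mathsf B(\mathsf T))$ and $F(\mathsf X,\mathsf B(\mathsf T'))$ share $n-1$. By Lemma 2, both outputs have prefix value $tv$ at every level from $n$ onward. They are therefore the same string, and (3) gives $E(\mathsf T)=E(\mathsf T')$.

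The first case carries $E$ across each interval between consecutive multiples of $r^{-M}$. The second carries it from one interval to the next. Hence $E$ is the same at $t=0$ and $t=\bar t$.

Any $d\in E(\mathsf T)$ is the leading digit of approximant $K+1$ in a run of constant value $tv$, so Lemma 2 gives $\|tv-d/r\|<1/r$. At $t=0$ this forces $d=0$. At $t=\bar t$ it excludes $d=0$, because $2/3>1/r$. This is a contradiction. ∎

Runtime observation does not remove the obstruction. A *stability test* is a deterministic procedure that inspects digits of $\mathsf B$ and of the approximants, and may halt after finitely many inspections, naming an index $k$. It is *sound* if, whenever it halts on an admissible run, the leading digit of $\mathsf X^{(k)}$ is stable.

**Corollary 1 (Runtime inference).** *If (2) holds, every sound stability test fails to halt on some admissible run.*

*Proof.* The admissible pairs $(\mathsf X^{(0)},\mathsf B)$ form a closed, hence compact, set. If the test halts on one pair, it names the same index on all pairs sharing sufficiently many MSDs with it. If it always halted, finitely many such neighborhoods would cover the admissible set. The largest of their indices would contradict Theorem 1. ∎

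Suppose that $\|G\|<1$ and that the conclusion of [1, Theorem 1] holds for $F$. It supplies a sound test that halts as soon as two successive approximants share their leading digit. Under (2), therefore, every datapath either violates that conclusion or has an admissible run whose leading digit changes at every iteration.

A controller that counts iterations and overwrites digits, such as the one in the prototype of [1], lies outside Definition 1. We do not rule out stability imposed in that way. Under (2), however, such a controller cannot be justified on the ground that the underlying datapath would always have regenerated the skipped digits.

## 5 Stabilizing Datapath

We now match the lower bound. Most digits will be chosen by rounding, but regularly spaced *anchor* levels will retain their previous prefix values. Whether a retained value is safe is decided at a deeper level, where enough of $b$ is visible. An objection travels back to the anchor, one level per iteration, encoded by rounding one element the wrong way.

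This encoding is unavailable near certain lattice points. A level in that situation cannot relay the decision and must reproduce it independently. The steps are:

1. **Lemma 3:** these independent decisions can be made consistent.
2. **Lemma 4:** the datapath is exact and its messages are read correctly.
3. **Lemmas 5 and 6:** the anchors settle, followed by the digits between them.
4. **Theorem 2:** this gives stability inference in every radix.

Until Theorem 2, assume that $r\ge16$. Choose an integer $h\ge1$ with $4\kappa(2/r)^h\le1$, and put
$$L=\lceil\log_r(256/\lambda)\rceil,\qquad u=r^{-L},\qquad H=h+L+1.$$
Then $L\ge1$ and $u\le\lambda/256<1/85$.

*Stage* $j$ consists of levels $a,\dots,a+H-1$, where $a=jH$ is its anchor. Within a stage we write
$$\ell=a+h,\qquad \varepsilon=ur^{-\ell}.$$

### 5.1 Consistent Labels

Fix a stage with $j\ge1$. For $a<m\le\ell$ and $p\in\frac12r^{-m}\mathbb Z^N$, the *zone* $Z(m,p)$ is the closed cube of radius $12ur^{-m}$ about $p$.

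**Lemma 3 (Labeling).** *We can assign labels $\tau(Z),\tau(\beta)\in r^{-a}\mathbb Z^N$ to all zones $Z$ and all $\beta\in\mathbb R^N$ so that, whenever $\|Ax-\beta\|\le\varepsilon$:*

1. *every zone containing $x$ has label $\tau(\beta)$;*
2. *$\|x-\tau(\beta)\|\le(\frac12+4u)r^{-a}$.*

*Proof.* Link zones $Z$ and $Z'$ if $\operatorname{dist}(AZ,AZ')\le2\varepsilon$. An *$m$-cluster* is a connected component of this graph restricted to zones of levels $m,\dots,\ell$. We identify it with its union when measuring diameters.

We show by downward induction that every $m$-cluster $U$ contains at most one level-$m$ zone and satisfies
$$\operatorname{diam}(AU)\le96ur^{-m}.$$
There is nothing to prove at $m=\ell+1$. In the inductive step, each $(m+1)$-cluster has an image of diameter at most $6ur^{-m}$, and $2\varepsilon\le2ur^{-m}$. The image of $Z(m,p)$ lies within $36ur^{-m}$ of $Ap$.

Suppose that an $m$-cluster contains two level-$m$ zones, and take a shortest path between distinct such zones. Its interior vertices, if any, lie in one $(m+1)$-cluster. The centers $p\ne p'$ of its endpoints thus satisfy
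$$\|A(p-p')\|\le(36+2+6+2+36)ur^{-m}=82ur^{-m}.$$
But $2r^m(p-p')$ is a nonzero integer vector, so
$$\|A(p-p')\|\ge\tfrac12\lambda r^{-m}\ge128ur^{-m},$$
a contradiction.

An $m$-cluster is consequently either an $(m+1)$-cluster or one level-$m$ zone together with $(m+1)$-clusters linked to it. Its image has diameter at most $(72+2(2+6))ur^{-m}\le96ur^{-m}$, completing the induction.

Next let $d_m$ be the supremum of the diameters of the $m$-clusters themselves, with $d_{\ell+1}=0$. Linked zones contain points at distance at most $2\kappa\varepsilon$. The same decomposition gives
$$d_m\le24ur^{-m}+4\kappa\varepsilon+2d_{m+1},$$
and therefore
$$d_{a+1}\le\Big(\frac{24}{r-2}+4\kappa(2/r)^h\Big)ur^{-a}\le3ur^{-a}.$$

Choose a point $z_U$ in each $(a+1)$-cluster $U$, and label all its zones $\langle z_U\rangle_a$. For a given $\beta$, the zones with $\operatorname{dist}(\beta,AZ)\le\varepsilon$ are pairwise linked. If there are any, give $\beta$ their common label. Otherwise put $\tau(\beta)=\langle A^{-1}\beta\rangle_a$. Property 1 follows.

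In the first case, $x$ is within $2\kappa\varepsilon+3ur^{-a}$ of $z_U$. In the second, it is within $\kappa\varepsilon$ of $A^{-1}\beta$. Since $2\kappa\varepsilon\le ur^{-a}$, property 2 follows in both cases. ∎

### 5.2 Digit Selection

For inputs $\mathsf X,\mathsf B$, write $y=G[\mathsf X]+[\mathsf B]$ and $y_m=G[\mathsf X]_m+[\mathsf B]_m$. Then
$$\|y-y_m\|\le3r^{-m}. \tag{4}$$

In each stage with $j\ge1$, put $P=[\mathsf X]_a$ and make the following definitions for levels $a<m\le\ell$.

- Level $m$ is *marked* in $\mathsf X$ if $r^m\|[\mathsf X]_{m+L}-[\mathsf X]_m\|>\frac12+4u$. The least marked level, if any, is the *token* of $\mathsf X$ in this stage.
- Level $m$ is *open* if some element of $r^my_{m+L}$ is more than $8u$ from $\frac12\mathbb Z$. Otherwise it is *closed*. There is then a unique $p\in\frac12r^{-m}\mathbb Z^N$ within $8ur^{-m}$ of $y_{m+L}$, and we call $Z(m,p)$ the zone of that level.
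- Level $m$ *objects* if it is the token of $\mathsf X$, or if it is closed and its zone has a label other than $P$.

In addition, level $\ell+1$ objects if $\tau([\mathsf B]_{\ell+L})\ne P$. The anchor's *candidates* form the nonempty set
$$\mathcal C=\{Q\in r^{-a}\mathbb Z^N:\|Q-y_{a+L}\|\le\tfrac23r^{-a}\}.$$

Each level $n$ receives a target $Q_n\in r^{-n}\mathbb Z^N$ by three rules.

**R1 (Anchor).** If $P\notin\mathcal C$ or level $a+1$ objects, the anchor *moves*. Its target is then the first candidate strictly after $P$ in lexicographic order, or the least candidate if there is none. This counts as a move even if it returns $P$. If the anchor does not move, $Q_a=P$.

**R2 (Token).** Suppose that the anchor does not move, the least objecting level is $n+1$, and level $n$ is open. Take the first element witnessing that $n$ is open. Obtain $Q_n$ from $y_{n+L}$ by rounding that element to the farther of its two neighbors in $r^{-n}\mathbb Z$, and all others to nearest.

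**R3 (Default).** Every other level $a<n<a+H$ has target
$$Q_n=\langle y_{\min(n+L,\,a+H)}\rangle_n.$$

Stage 0 uses R3 only. The output $\mathsf Y$ is generated in order of level. Its digit at level $n$ is $r^n(Q_n-[\mathsf Y]_{n-1})$, clipped elementwise to $S$.

Whether a level $m$ objects depends only on the $m+L$ MSDs of the inputs. The $n$ MSDs of $\mathsf Y$ therefore depend only on $n+L+1$ input MSDs, giving delay $L+1$.

**Lemma 4 (Correctness).** *If $\|y\|\le3/4$, then $[\mathsf Y]=y$ and $[\mathsf Y]_a=Q_a$ at every anchor $a>0$. If R2 applies at level $n$, then $n$ is the token of $\mathsf Y$ in that stage. In a stage where R2 does not apply, every target is attained and $\mathsf Y$ has no token.*

*Proof.* Work in one element, with scaled errors
$$e_n=r^n(y-[\mathsf Y]_n),\qquad \hat e_n=r^n(y-Q_n).$$
By (4), the element rounded the wrong way by R2 satisfies
$$\tfrac12+5u<|\hat e_n|<1-5u. \tag{5}$$
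In all other cases $|\hat e_n|\le3/4$: the bound is $2/3+3u$ at anchors and $1/2+3/r$ elsewhere. For $a<n\le\ell$ it improves to $1/2+3u$.

The unclipped digit is $re_{n-1}-\hat e_n$. If $|e_{n-1}|\le3/4$, its magnitude is at most $3r/4+1\le r-1$, so the target is attained. Since $|e_0|\le3/4$, clipping can begin only immediately after an application of R2.

Suppose that the digit at a subsequent level $m$ is clipped to $r-1$. Then $e_m\ge\hat e_m+1>0$ and $e_m=re_{m-1}-(r-1)$. This and the symmetric case show that clipping gives
$$1-|e_m|=r(1-|e_{m-1}|).$$
By (5), this margin starts above $5r^{-L}$. It stays positive and cannot exceed 1, so clipping lasts for fewer than $L$ consecutive levels. Once it stops, the remaining targets in the stage are attained. In particular, the error at level $\ell+L=a+H-1$ is at most $3/4$, and the argument continues into the next stage.

Thus $|e_n|<1$ at all levels, which proves $[\mathsf Y]=y$. Finally, the quantity tested for a mark in $\mathsf Y$ differs from $r^n\|y-[\mathsf Y]_n\|$ by at most $u$. A level in $(a,\ell]$ that attains an R3 target is therefore unmarked, while an R2 level is marked by (5). ∎

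### 5.3 Stability Analysis

We first show that an anchor settles once the approximants are accurate enough, whatever their initial representation. Put $J=2^N(h+1)$.

**Lemma 5 (Anchor stability).** *Fix a stage with $j\ge1$ and an admissible run satisfying $\|x^{(k)}-x^*\|\le\varepsilon$ for all $k\ge k_0$. For $k\ge k_0+J$, the value $[\mathsf X^{(k)}]_a$ is constant, and R2 does not apply in this stage to the input $\mathsf X^{(k)}$.*

*Proof.* Let $\beta=[\mathsf B]_{\ell+L}$ and $\tau=\tau(\beta)$. Since $\|Ax^*-\beta\|\le\varepsilon$, Lemma 3 applies to $x^*$.

Consider any iteration with $k\ge k_0$, so that $y=x^{(k+1)}$. The center of the zone of a closed level $m$ is within $(8u+3u+u)r^{-m}$ of $x^*$. That zone contains $x^*$ and has label $\tau$. Moreover,
$$\|\tau-y_{a+L}\|\le(\tfrac12+8u)r^{-a}\le\tfrac23r^{-a}.$$
Every candidate is within $(2/3+4u)r^{-a}$ of $x^*$. Hence
$$\tau\in\mathcal C\subseteq W:=\{Q\in r^{-a}\mathbb Z^N:\|Q-x^*\|<r^{-a}\}. \tag{6}$$
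The set $W$ does not depend on $k$ and has at most $2^N$ members.

Call the stage *at rest* if $P=\tau$ and there is no token. No level then objects, so the anchor does not move and R2 does not apply. By Lemma 4, the stage remains at rest.

If $P=\tau$ and there is a token, only the token objects. In one iteration, the anchor moves, the token disappears, or its level decreases by one. Within $h$ iterations the stage is at rest or the anchor has moved.

If $P\ne\tau$, let $\mu$ be the token, or $\ell+1$ if there is none. Level $\mu$ objects, as does every closed level. Let $m\le\mu$ be the least objecting level. Unless the anchor moves, $m\ge a+2$. Level $m-1$ does not object and so is open. Rule R2 then places the next token at $m-1<\mu$. Thus the anchor moves within $h+1$ iterations.

After any move, $P\in W$ and there is no token. If $P=\tau$, the stage is at rest. Otherwise, by (6), the next move advances $P$ in the cyclic lexicographic order of $W$ without passing $\tau$. At most $2^N$ moves occur in total, so the stage is at rest within $J$ iterations. ∎

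Rule R3 never reads beyond the next anchor. This lets stability spread through the intervening levels.

**Lemma 6 (Prefix stability).** *If an admissible run satisfies $\|x^{(k)}-x^*\|\le r^{-(j+1)H}$ for all $k\ge k_0$, then the $jH$ MSDs of $\mathsf X^{(k_0+J+H)}$ are stable.*

*Proof.* Lemma 5 applies to stages $1,\dots,j$. From iteration $k_1=k_0+J$, the prefix values at levels $0,H,\dots,jH$ are constant. Let $a<n<a+H\le jH$, where $a$ is an anchor. Lemma 4 gives
$$[\mathsf X^{(k+1)}]_n=\big\langle G[\mathsf X^{(k)}]_m+[\mathsf B]_m\big\rangle_n\qquad(k\ge k_1),$$
where $m=\min(n+L,a+H)>n$. By downward induction on $n$, the value $[\mathsf X^{(k)}]_n$ is constant for $k\ge k_1+a+H-n$. Prefix values determine digits, so the claim follows. ∎

It remains to convert observed agreement into accuracy, as in [1, Lemma 2], and to remove the restriction on the radix.

**Theorem 2 (Sufficient delay).** *For every $r\ge2$, there is a datapath for $G$ with delay less than $\log_r(1/\lambda)+19$ and the following property. Let $q\in(0,1)$ satisfy $\Gamma_q:=\sup_k\|G^k\|/q^k<\infty$. There is a constant $C=C(G,r,q)$ such that, whenever approximants $\hat k-1$ and $\hat k$ of an admissible run share $D\ge0$ MSDs, at least*
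$$D+(k-\hat k)\log_r(1/q)-C$$
*MSDs of approximant $k$ are stable, for every $k\ge\hat k$. In particular, the datapath is stabilizing.*

*Proof.* First let $r\ge16$. The identity
$$A(x^{(\hat k-1)}-x^*)=x^{(\hat k-1)}-x^{(\hat k)}$$
gives $\|x^{(\hat k-1)}-x^*\|\le2\kappa r^{-D}$. Therefore
$$\|x^{(i)}-x^*\|\le2\kappa\Gamma_q\,q^{k_0-\hat k}r^{-D}\qquad(i\ge k_0\ge\hat k).$$
Put $J'=J+H$. For $k\ge\hat k+J'$, Lemma 6 with $k_0=k-J'$ proves the claim with the constant
$$2H+\log_r(2\kappa\Gamma_q)+J'\log_r(1/q).$$
As in [2], approximants $\hat k,\dots,\hat k+J'$ share at least $D-J'(L+1)$ MSDs. Combining this with the result at $\hat k+J'$, and enlarging $C$, covers the remaining $k$.

For general $r$, put $g=\lceil\log_r16\rceil\le4$. Group the input digits into blocks of $g$ and apply the construction in radix $r^g$. Expand each output digit into $g$ radix-$r$ digits by a fixed rule. Values are preserved, and stable output blocks give stable digits. Agreement in $D$ digits gives agreement in $\lfloor D/g\rfloor$ blocks, which affects only $C$.

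With $L$ computed in radix $r^g$, we have $gL<\log_r(256/\lambda)+g$. The delay is at most
$$g(L+1)+g-1<\log_r(256/\lambda)+3g-1\le\log_r(1/\lambda)+19.$$
Taking $D=0$ and $\hat k=1$ shows that the datapath is stabilizing. ∎

Theorems 1 and 2 together prove (1).

Every $q\in(\rho(G),1)$ is permitted in Theorem 2, as is $q=\|G\|$ when $0<\|G\|<1$. No datapath permits $q<\rho(G)$. Indeed, stability of $n$ MSDs implies $\|x^{(k)}-x^*\|\le2r^{-n}$, whereas the worst-case error over admissible runs is at least a fixed positive multiple of $\|G^k\|\ge\rho(G)^k$. The asymptotic rate is thus optimal. The offset $C$ obtained above grows exponentially with $N$, and we do not claim that it is optimal.

## 6 Evaluation

### 6.1 Dependence on Conditioning

An online operator that computes $x^*$ directly from $b$ needs delay at least $\log_r\kappa$. This is the usual sensitivity bound: $A^{-1}$ must map a cube of radius $r^{-n-\delta}$ into one of radius $r^{-n}$. Table 1 shows that a stabilizing iteration sometimes needs this whole delay and sometimes almost none of it.

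**Table 1.** Delay thresholds. Each $O(1)$ is bounded by an absolute constant.

| Iteration | $\kappa$ | $\lambda$ | $\delta^*$ |
|---|---|---|---|
| Benchmark of [1], $r=2$ | $2^m$ | $2^{-m}$ | $m+O(1)$ |
| $G_0$ below | $r^{Ns}$ | $r^{-Ns}$ | $Ns+O(1)$ |
| $G_1$ below | $r^{Ns}$ | $r^{-s}$ | $s+O(1)$ |
| Jacobi, 1-D Poisson | $\Theta(N^2)$ | $\ge1/2$ | $<20$ |

*The benchmark of [1].* Here
$$G=-(1-2^{-m})\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
The vector $(1,-1)^T$ gives $\lambda\le2^{-m}$, while $\kappa\le1/(1-\|G\|)=2^m$. Both are equalities because $\lambda\ge1/\kappa$. Theorem 1 gives $\delta^*\ge m-1$. The multiplier and adder in [1] have combined delay 5, so no choice of their selection functions makes that datapath stabilizing when $m>6$.

*Equal conditioning, different thresholds.* Take integers $N\ge2$ and $s\ge1$. For $\theta\in\{0,1\}$, let $G_\theta$ have first column
$$\big(1-r^{-Ns},\ \theta r^{-s},\ \theta r^{-2s},\ \dots,\ \theta r^{-(N-1)s}\big)^T$$
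and zeros elsewhere. The two matrices have the same eigenvalues. Both have norm $1-r^{-Ns}$ and $\kappa=r^{Ns}$. Clearly $\lambda(G_0)=r^{-Ns}$.

Suppose that an integer vector $v$ satisfies $\|(I-G_1)v\|<r^{-s}$. The second element, $v_2-r^{-s}v_1$, is a multiple of $r^{-s}$ and must vanish. Repeating this argument gives $v_i=r^sv_{i+1}$ for every $i<N$. The first element is then $r^{-s}v_N$, which forces $v=0$. The first unit vector attains $r^{-s}$, so $\lambda(G_1)=r^{-s}$. The ratio of the two thresholds tends to $N$ as $s\to\infty$.

*Integer systems.* Apply Jacobi iteration to a nonsingular integer matrix whose diagonal entries are nonzero and have magnitude at most $\Delta$. The matrix maps nonzero integer vectors to nonzero integer vectors, so $\lambda\ge1/\Delta$. Whenever our assumptions on $G$ hold, it follows that
$$\delta^*<\log_r\Delta+19.$$
For the Poisson matrix $\operatorname{tridiag}(-1,2,-1)$, we have $\Delta=2$, $\|G\|\le1$, and $\rho(G)=\cos(\pi/(N+1))$. Its threshold is bounded although $\kappa=\lfloor(N+1)^2/4\rfloor$.

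### 6.2 Computing the Threshold

The constants used in [1] can be precomputed from a matrix norm. Unless $\mathrm P=\mathrm{NP}$, no efficient formula gives the threshold. We use Dinur's theorem that approximating the infinity-norm length of a shortest nonzero lattice vector within any constant factor is NP-hard [13].

**Corollary 2 (Hardness).** *Fix $r\ge2$ and $c\ge0$. Given a rational $G$ with $\rho(G)<1$ and $\|G\|\le2$, it is NP-hard to compute $\delta^*(G)$ within additive error $c$.*

*Proof.* Take a lattice in $\mathbb Z^N$ with first basis vector $z$. If its rank is below $N$, adjoin an integer basis of its orthogonal complement, multiplied by $N\|z\|$. Every new lattice vector has Euclidean norm at least $N\|z\|$, hence infinity-norm at least $\|z\|$. The shortest length is unchanged.

The Hermite normal form provides, in polynomial time, a triangular basis matrix $V$ with positive diagonal [14]. Put $G=I-V/\|V\|$. Its norm is at most 2 and its eigenvalues lie in $[0,1)$. The shortest length in the lattice is $\|V\|\lambda(G)$. By (1), an estimate of $\delta^*(G)$ within $c$ determines this length within a factor of $r^{2c+20}$. ∎

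## 7 Conclusion & Future Work

We determined, within 20 digits, the least online delay at which an exact memoryless datapath can guarantee digit stability for a convergent linear iteration with $\|G\|\le2$. Below the threshold, no selection rule or runtime test certifies the leading digit on all admissible inputs. A constant number of digits above it, stability can be inferred at the optimal asymptotic rate.

Three questions remain. Our lower bound uses arbitrary starting vectors, so the threshold for runs that always start from zero may be smaller. Our construction establishes what delay is attainable, but we have not bounded its circuit size or obtained an offset polynomial in $N$. Finally, both proofs assume maximal redundancy, and the thresholds for smaller digit sets remain to be determined.
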